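\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lpsi}{\mathfrak{L}_\psi}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{\sc A Short Proof of Local Input-to-State Stability for the Chakrabarty--Benosman Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf An observer that learns part of its model must tolerate wrong coefficients while it learns. For discrete-time systems with $\mathcal C^1$ basis functions whose true argument stays in a compact set, Chakrabarty and Benosman showed that a Lyapunov equation and a gain condition make the estimation error locally input-to-state stable (L-ISS). In this paper, their theorem is proved in three short steps: (i) the error map, linearized at the true state, shrinks a weighted norm; (ii) the inputs and the linearization remainder are added by one triangle inequality; and (iii) the resulting bound is iterated. No ISS-Lyapunov theorem is invoked, and no product of the state error with an input is estimated. The argument gives an exponential transient and a linear gain under a weaker gain condition, which is exact on a family of scalar systems.}
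\end{abstract}

\section{Introduction}
When part of a dynamical system is unknown, it can be replaced in the observer by a basis expansion whose coefficients are fitted to data. Input-to-state stability (ISS) with respect to the coefficient error separates the two tasks: it bounds the state estimation error however the coefficients are chosen.

In~\cite[Theorem~1]{CB}, the authors give a local guarantee of this kind, and it is the main theorem on which their design rests.\footnote{Numbering and comments refer to the arXiv version of~\cite{CB}.} Their proof, the only one of this theorem that we know, expands the increment of a quadratic Lyapunov function into six terms. These are bounded and regrouped into five coefficients, and the conclusion is drawn from an ISS-Lyapunov theorem of~\cite{JW}. However, most of this work concerns terms that appear only because the inputs are placed inside a square.

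In~\cite[(14)--(18)]{AM}, the authors bound the same increment for a Lipschitz observer without inputs. This standard three-term estimate is our first step, with $\|PA_L\|$ in place of their $\lmax(P)\|A_L\|$. When they add a disturbance, they also expand the full square, and their goal is an $\ell_2$ gain. In~\cite{SS}, norm-like as well as quadratic Lyapunov functions are used to obtain robustness bounds for nonlinear perturbations of linear systems.

That a contracting system tolerates bounded inputs is a basic principle of contraction theory~\cite{LS,TCS}, applied to observers with learned components in~\cite{AF,VDEH}. In particular, the induction in our last step is the one in~\cite[Theorem~4]{AF}. There, the Jacobians are Lipschitz and a Euclidean contraction certificate is assumed throughout a tube around the true trajectory. The hypotheses of~\cite{CB} bound the Jacobian only on the set containing the true argument. We pass from that set to a tube by linearization, as in Lyapunov's indirect method~\cite[Section~4.3]{Khalil}.

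\subsubsection*{Contributions}
We give a short, self-contained proof of~\cite[Theorem~1]{CB} at full strength. The tools listed above are classical, and we claim none of them. The simplification comes from squaring only the linear part of the error update, taken at the true state. This removes the input cross terms and the ISS-Lyapunov theorem. It also removes the need for the estimate to remain in the set where the Jacobian is bounded, which~\cite{CB} uses without comment. The constants $4$ and $8$ in the gain condition become $1$ and $2$, with strict inequality. The two design theorems of~\cite{CB} follow in a few lines each, once one misprinted matrix block in each is corrected.

\subsubsection*{Organization}
Section~\ref{sec:ps} fixes the model and the assumptions. Section~\ref{sec:nominal} contains the proof of the main theorem and its use for computing a gain, and Section~\ref{sec:redesign} treats the redesigned observer. Two scalar examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

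\subsubsection*{Notation}
For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices it is the Frobenius norm, as in~\cite{CB}; all proofs also hold with the spectral norm. The extreme eigenvalues of a symmetric matrix are $\lmin$ and $\lmax$. For $P=P^\top\succ0$, the norm $\|x\|_P:=(x^\top Px)^{1/2}$ satisfies $\lmin(P)\|x\|^2\le\|x\|_P^2\le\lmax(P)\|x\|^2$. We write $\|\nu\|_\infty:=\sup_t\|\nu_t\|$ for a sequence, $\nabla\psi$ for the Jacobian of $\psi$, and $\ast$ for a block determined by symmetry. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\section{Problem Statement}\label{sec:ps}
\subsection{Preliminaries}
The plant studied in~\cite{CB} is
\begin{equation*}
x_{t+1}=Ax_t+Bu_t+\phi(q_t),\qquad y_t=Cx_t,\qquad q_t=C_qx_t,
\end{equation*}
with $x_t\in\mathbb R^{n_x}$, $q_t\in\mathbb R^{n_q}$ and $t=0,1,2,\ldots$. Its unknown part is written as $\phi(q)=p_\star^\top\psi(q)+\epsilon_\phi(q)$. Here $\psi$ is a vector of $N_b$ basis functions, $p_\star\in\mathbb R^{N_b\times n_x}$ holds the true coefficients, and $\epsilon_\phi$ is the approximation error. Of the standing hypotheses of~\cite{CB}, we need only the following.

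\begin{assumption}\label{as:psi}
There is a compact set $\mathbb Q$ with $q_t\in\mathbb Q$ for all $t$, and $\psi$ is $\mathcal C^1$ on $\mathbb R^{n_q}$ (an open set containing $\mathbb Q$ is enough).
\end{assumption}

\begin{assumption}\label{as:p}
The true coefficients satisfy $\|p_\star\|\le\bar p_\star$.
\end{assumption}

Given a gain $L_0$ and any sequence of coefficient estimates $p_t$, the observer is
\begin{equation}\label{eq:obs}
\hat x_{t+1}=A\hat x_t+Bu_t+p_t^\top\psi(\hat q_t)+L_0(C\hat x_t-y_t),\qquad \hat q_t=C_q\hat x_t.
\end{equation}
Put $e_t=\hat x_t-x_t$, $e_t^p=p_t-p_\star$, $A_L=A+L_0C$ and $\Delta\psi_t=\psi(\hat q_t)-\psi(q_t)$. Subtracting the plant from the observer gives
\begin{equation}\label{eq:err}
e_{t+1}=A_Le_t+p_\star^\top\Delta\psi_t+(e_t^p)^\top\psi(\hat q_t)-\epsilon_\phi(q_t).
\end{equation}
The input of this system is $\nu_t=(e_t^p,\epsilon_\phi(q_t))$, with $\|\nu_t\|^2=\|e_t^p\|^2+\|\epsilon_\phi(q_t)\|^2$. Finally, we set
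\[
\lpsi:=\max_{q\in\mathbb Q}\|\nabla\psi(q)\|,\qquad \ell:=\bar p_\star\lpsi\|C_q\|.
\]

\section{Nominal ISS observer analysis}\label{sec:nominal}
We first prove the stability theorem, and then recover the convex conditions used to compute $L_0$.

\subsection{Conditions for local stability}
We use the same stability notion as~\cite{CB}.

\begin{definition}[L-ISS]\label{def:liss}
The error system is L-ISS with respect to $\nu$ if there are $\varrho_e,\varrho_\nu>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $\|e_0\|\le\varrho_e$ and $\|\nu\|_\infty\le\varrho_\nu$ imply
\[
\|e_t\|\le\beta(t,\|e_0\|)+\gamma(\|\nu\|_\infty)\quad\text{for all }t\ge0.
\]
\end{definition}

Theorem~1 of~\cite{CB} asserts that~\eqref{eq:err} is L-ISS if symmetric matrices $P,Q\succ0$ satisfy
\begin{equation}\label{eq:CB}
A_L^\top PA_L-P+Q=0,\qquad 4\ell^2\lmax(P)+8\ell\|PA_L\|\le\lmin(Q).
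\end{equation}
These conditions imply~\eqref{eq:cond} below, with $\mu\ge\frac34\lmin(Q)$. That result is therefore contained in the following theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:psi} and~\ref{as:p} hold, and let symmetric matrices $P,Q\succ0$ satisfy
\begin{subequations}\label{eq:cond}
\begin{align}
A_L^\top PA_L-P+Q&\preceq0,\label{eq:lyap}\\
\mu:=\lmin(Q)-2\ell\|PA_L\|-\ell^2\lmax(P)&>0.\label{eq:gain}
\end{align}
\end{subequations}
Then~\eqref{eq:err} is L-ISS with respect to $\nu$. More precisely, let $\rho_0:=\sqrt{1-\mu/\lmax(P)}$. For each $\rho\in(\rho_0,1)$ there are $r,c>0$, independent of the plant trajectory, such that
\begin{equation}\label{eq:bound}
\|e_t\|_P\le\rho^t\|e_0\|_P+c\|\nu\|_\infty\quad\text{for all }t\ge0
\end{equation}
whenever $\|e_0\|_P+c\|\nu\|_\infty\le r$.
\end{theorem}

Note that $\rho_0\in[0,1)$, since~\eqref{eq:lyap} gives $Q\preceq P$ and hence $0<\mu\le\lmax(P)$.

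\begin{proof}
Let $d_t:=p_\star^\top\nabla\psi(q_t)C_qe_t$. Since $q_t\in\mathbb Q$, we have $\|d_t\|\le\ell\|e_t\|$, so~\eqref{eq:cond} gives
\begin{equation}\label{eq:shrink}
\begin{aligned}
\|A_Le_t+d_t\|_P^2&\le\|e_t\|_P^2-\|e_t\|_Q^2+2d_t^\top PA_Le_t+\|d_t\|_P^2\\
&\le\|e_t\|_P^2-\mu\|e_t\|^2\le\rho_0^2\|e_t\|_P^2.
\end{aligned}
\end{equation}
By~\eqref{eq:err}, $e_{t+1}=A_Le_t+d_t+w_t$, where
\[
w_t=p_\star^\top\!\int_0^1\!\big(\nabla\psi(q_t+sC_qe_t)-\nabla\psi(q_t)\big)C_qe_t\,ds+(e_t^p)^\top\psi(\hat q_t)-\epsilon_\phi(q_t).
\]
On a compact neighborhood of $\mathbb Q$, $\nabla\psi$ is uniformly continuous and $\psi$ is bounded. Hence there are $r,c>0$ such that $\|w_t\|_P\le(\rho-\rho_0)\|e_t\|_P+(1-\rho)c\|\nu_t\|$ whenever $\|e_t\|_P\le r$. By the triangle inequality,
\begin{equation}\label{eq:step}
\|e_t\|_P\le r\quad\Longrightarrow\quad\|e_{t+1}\|_P\le\rho\|e_t\|_P+(1-\rho)c\|\nu\|_\infty.
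\end{equation}
The bound~\eqref{eq:bound} holds at $t=0$, and its right side never exceeds $r$, so~\eqref{eq:step} carries it from $t$ to $t+1$. As $\|\cdot\|_P$ and $\|\cdot\|$ are equivalent norms, \eqref{eq:bound} implies L-ISS.
\end{proof}

\begin{remark}
The constants can be written down. Let $\kappa=\sqrt{\lmax(P)/\lmin(P)}$. Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathbb Q_\delta$ of $\mathbb Q$ lies in the domain of $\psi$, and so that $\kappa\bar p_\star\|C_q\|\,\|\nabla\psi(q')-\nabla\psi(q)\|\le\rho-\rho_0$ whenever $q\in\mathbb Q$ and $\|q'-q\|\le\delta$. Then one may take
\[
r=\frac{\delta\sqrt{\lmin(P)}}{1+\|C_q\|},\qquad c=\frac{\sqrt{\lmax(P)}\,\big(1+\max_{\mathbb Q_\delta}\|\psi\|\big)}{1-\rho}.
\]
Definition~\ref{def:liss} holds with $\beta(t,s)=\kappa\rho^ts$, $\gamma(s)=cs/\sqrt{\lmin(P)}$, $\varrho_e=r/(2\sqrt{\lmax(P)})$ and $\varrho_\nu=r/(2c)$.
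\end{remark}

The proof in~\cite{CB} treats $\lpsi$ as a Lipschitz constant and takes for granted that
\begin{equation}\label{eq:tacit}
\|\Delta\psi_t\|\le\lpsi\|\hat q_t-q_t\|,\qquad\|\psi(\hat q_t)\|\le\bar\psi\qquad\text{for all }t,
\end{equation}
with a constant $\bar\psi$. This holds if $\mathbb Q$ is convex and contains every $\hat q_t$, but not in general (see Section~\ref{sec:ex}). If~\eqref{eq:tacit} is granted, even the linearization is unnecessary.

\begin{corollary}\label{cor:global}
Let Assumption~\ref{as:p} hold, and let a trajectory satisfy~\eqref{eq:tacit} with any constants $\lpsi,\bar\psi\ge0$. If~\eqref{eq:cond} holds with this $\lpsi$, then~\eqref{eq:bound} holds with $\rho=\rho_0$ and $c=\sqrt{\lmax(P)}\,(1+\bar\psi)/(1-\rho_0)$, with no restriction on the size of $e_0$ or $\nu$.
\end{corollary}

\begin{proof}
Now $d_t:=p_\star^\top\Delta\psi_t$ satisfies $\|d_t\|\le\ell\|e_t\|$, and hence~\eqref{eq:shrink}. The triangle inequality in~\eqref{eq:err} gives $\|e_{t+1}\|_P\le\rho_0\|e_t\|_P+(1-\rho_0)c\|\nu\|_\infty$, and the claim follows by induction.
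\end{proof}

\begin{remark}
Under the same premises, the estimate~\eqref{eq:shrink} and these two sentences replace the entire argument of~\cite{CB}. Five of its six terms $v_1,\ldots,v_6$ contain an input, and here they are never formed. Neither are the coefficients $a_0,\ldots,a_4$, nor the side condition $a_2\le0$ relating the size of the input to that of the error. Since~\eqref{eq:bound} is already the required estimate, the definition of an ISS-Lyapunov function and the lemma imported from~\cite{JW} drop out as well.
\end{remark}

\subsection{Computing an admissible gain}
Theorem~\ref{thm:main} needs only a Lyapunov inequality. Consequently, any feasible point of the following convex constraints yields a gain, and nothing has to be optimized.

\begin{theorem}\label{thm:lmi}
Let Assumptions~\ref{as:psi} and~\ref{as:p} hold. Suppose that $P=P^\top$, $Q=Q^\top$, $K$ and $\kappa_1,\kappa_2,\kappa_3>0$ satisfy
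\begin{subequations}
\begin{gather}
\begin{bmatrix}-P+Q&\ast\\PA+KC&-P\end{bmatrix}\preceq0,\label{eq:lmi_a}\\
Q\succeq\kappa_1I,\quad0\prec P\preceq\kappa_2I,\quad\|PA+KC\|\le\kappa_3,\quad\ell^2\kappa_2+2\ell\kappa_3<\kappa_1.\label{eq:lmi_b}
\end{gather}
\end{subequations}
Then $L_0=P^{-1}K$ makes~\eqref{eq:err} L-ISS with respect to $\nu$.
\end{theorem}

\begin{proof}
We have $PA+KC=PA_L$. Evaluating the quadratic form of~\eqref{eq:lmi_a} at $(e,A_Le)$ gives~\eqref{eq:lyap}, and~\eqref{eq:lmi_b} gives~\eqref{eq:gain}. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
This contains~\cite[Theorem~2]{CB}, once the lower right block of its matrix inequality is read as $-P$. With the printed block $+P$, that inequality has no solution with $P\succ0$.
\end{remark}

\section{Redesigned observer}\label{sec:redesign}
After learning, the coefficients in~\eqref{eq:obs} are frozen at a value $p_\infty$ and $L_0$ is replaced by a new gain $L$. With $M=A+LC$ and $e_\infty^p=p_\infty-p_\star$, the error obeys
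\begin{equation}\label{eq:err2}
e_{t+1}=Me_t+p_\infty^\top\Delta\psi_t+(e_\infty^p)^\top\psi(q_t)-\epsilon_\phi(q_t).
\end{equation}
Only the first step of our proof has to change.

\begin{theorem}\label{thm:redesign}
Let Assumption~\ref{as:psi} hold. Suppose that $K$ and symmetric $P,Q\succ0$ satisfy
\begin{equation}\label{eq:lmi2}
\begin{bmatrix}
-P+Q+\lpsi^2C_q^\top C_q&\ast&\ast\\
PA+KC&-P&0\\
p_\infty(PA+KC)&0&p_\infty Pp_\infty^\top-I
\end{bmatrix}\preceq0.
\end{equation}
Then $L=P^{-1}K$ makes~\eqref{eq:err2} L-ISS with respect to $\nu_t=(e_\infty^p,\epsilon_\phi(q_t))$.
\end{theorem}

\begin{proof}
Let $z_t=\nabla\psi(q_t)C_qe_t$, so that $\|z_t\|\le\lpsi\|C_qe_t\|$. Since $PA+KC=PM$, evaluating the quadratic form of~\eqref{eq:lmi2} at $(e_t,Me_t,z_t)$ gives
\[
\|Me_t+p_\infty^\top z_t\|_P^2\le\|e_t\|_P^2-\|e_t\|_Q^2+\|z_t\|^2-\lpsi^2\|C_qe_t\|^2\le\rho_0^2\|e_t\|_P^2,
\]
where now $\rho_0^2=1-\lmin(Q)/\lmax(P)\in[0,1)$. The rest of~\eqref{eq:err2} is the vector $w_t$ from the proof of Theorem~\ref{thm:main}, with $p_\star$, $e_t^p$, $\psi(\hat q_t)$ replaced by $p_\infty$, $e_\infty^p$, $\psi(q_t)$. For any $\rho\in(\rho_0,1)$ it obeys the same bound with suitable $r,c>0$. Thus~\eqref{eq:step} and~\eqref{eq:bound} follow as before.
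\end{proof}

\begin{remark}
This is~\cite[Theorem~3]{CB}, except that the lower left block is printed there as $(PA+KC)p_\infty^\top$. The block in~\eqref{eq:lmi2} has the required size $N_b\times n_x$ and produces the cross term used in the proof given there.
\end{remark}

\section{Examples}\label{sec:ex}
Consider scalar plants with $A=0$, $B=C=C_q=1$, $u\equiv0$ and $\mathbb Q=[-1,1]$. We take $\phi=p_\star\psi$ on $\mathbb Q$, extended continuously by constants outside, and $p_t\equiv p_\star$, so that $\nu\equiv0$. In both examples $\mathbb Q$ is invariant and $\lpsi=1$.

First, let $\psi(q)=q$, $p_\star=\bar p_\star=b\in(0,1]$, $L_0=a\in[0,1)$, $P=1$ and $Q=1-a^2$. Then
\[
e_{t+1}=(a+b)e_t,\qquad\mu=1-(a+b)^2.
\]
If $\mu\le0$, a nonzero error does not decay, so~\eqref{eq:gain} is necessary as well as sufficient for L-ISS in this family. If $\mu>0$, then $\rho_0=a+b$ is the exact rate. For $a=\frac12$, Theorem~\ref{thm:main} admits every $b<\frac12$, whereas~\eqref{eq:CB} requires $b\le(\sqrt7-2)/4\approx0.161$.

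Second, let $\psi(q)=q^2/2$, $p_\star=\bar p_\star=\frac12$, $L_0=0$ and $P=Q=1$, so that~\eqref{eq:CB} holds. If $q_0=1$ and $\hat q_0=1+h$, then $\Delta\psi_0=h+h^2/2$. Hence~\eqref{eq:tacit} fails for every $h>0$, however small, although Theorem~\ref{thm:main} applies. Along the trajectory $x_t\equiv0$, the error satisfies $e_{t+1}=e_t^2/4$ and diverges when $|e_0|>4$. The conclusion of Theorem~\ref{thm:main} therefore cannot be made global without a further hypothesis, such as that of Corollary~\ref{cor:global}.

\section{Conclusions}\label{sec:conc}
We have derived the L-ISS theorem of~\cite{CB} from one quadratic estimate, one triangle inequality and an induction, under the weaker conditions~\eqref{eq:cond}. The argument uses only the size of the coefficient error, so it applies to any learning rule for which the initial error and the input meet the smallness condition of Theorem~\ref{thm:main}. Whether a given rule, such as Bayesian optimization, keeps the coefficient error that small is a separate question, which we have not addressed.

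\end{document}
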